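# The Exact Phase Transition of Sparse plus Low-Rank Matrix Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when convex optimization recovers an $n\times n$ matrix, of rank proportional to $n$, after a constant fraction of its entries has been corrupted, erased, or both. Simulations show a sharp boundary between success and failure, but formulas for it have been proved only in surrogate models with Gaussian or randomly rotated measurements. We determine the boundary for the entrywise problem itself. For random singular vectors, and random error locations and signs, we give an explicit scalar function whose sign decides *exact* recovery, for every value of the regularization weight. As consequences, optimally tuned robust PCA has the threshold of the randomly rotated model, and nuclear norm matrix completion has the threshold of Gaussian matrix sensing.

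## 1 Introduction

Matrices that are the sum of a low-rank part and a sparse part appear throughout machine learning: in video analysis and face recognition [8], in collaborative filtering with unreliable ratings [13], and in graphical models with hidden variables [11]. The low-rank part describes a few global factors, and the sparse part describes local effects or gross errors. The standard way to separate them is to minimize a weighted sum of the nuclear norm and the $\ell_1$ norm [8, 12]. When entries are missing but not corrupted, the method becomes nuclear norm matrix completion [9].

Consider, for illustration, the usual experiment with this method. Draw a random matrix of rank $\beta n$, corrupt a fraction $\rho$ of its entries, and record whether the matrix is recovered. The $(\beta,\rho)$ plane splits into two regions along a sharp curve [8]. The recovery theorems do not explain this picture. They contain unspecified constants, and they require the rank to be smaller than $n$ by logarithmic factors, so they cover no fixed $\beta>0$.

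Exact curves are known when the measurements are Gaussian, or when the errors are sparse in a uniformly random basis of $\mathbb R^{n^2}$ [3, 23]. Those models contain order $n^4$ random variables and are invariant under all rotations of matrix space. The entrywise problem contains order $n^2$ random variables and has no such invariance. It also has directions, such as a single entry or a small block, that are sparse and low-rank at the same time.

We locate the curve for the entrywise problem and prove both sides of the transition. To our knowledge this was open for robust PCA, and also for matrix completion from randomly chosen entries.

Section 2 reviews related work. Section 3 gives the model and the main idea, and Section 4 states the results. Section 5 contains the proof, with the supporting lemmas proved in the appendices.

## 2 Related Work

We group the closest work by topic.

**Sparse plus Low-Rank Decomposition:** The convex program is due to [8, 12]. With a small constant fraction of randomly placed errors, [8] proves recovery up to rank $cn/(\mu\log^2n)$, where $\mu$ is an incoherence parameter. Later work treats dense errors with random signs [17], erasures [13] and deterministic supports [20]. These results are sufficient conditions up to constants or logarithms, and they apply to all incoherent matrices. We restrict attention to random singular vectors, and obtain linear rank with a matching converse.

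**Matrix Completion:** The order of the sample size needed by nuclear norm minimization has been refined in a long line of work [9, 19, 14, 31]. The early preprint [30] announced a sufficient condition at linear rank. Exact thresholds have been derived when the missing entries form a single block [10]. Our result gives the exact constant for random sampling at linear rank.

**Phase Transitions in Convex Recovery:** For Gaussian measurements, the nuclear norm threshold is given by a statistical dimension [3, 24], which matches a minimax denoising risk [15]. The threshold for separating two randomly rotated structures was found in [3, 23]. Universality theorems extend such formulas to designs with independent entries [25], designs with well-concentrated independent rows [1], and semi-random designs with separable regularizers [16]. None of these covers the nuclear norm together with entrywise observations.

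**Proof Techniques:** Our two-sided inequality has the form of Gordon's theorem and its convex converse [18, 28], although we cannot invoke them. We expand matrices in graph polynomials, using the separator count of [2] and a Gaussian limit similar to that of [21]. Gaussian equivalence for one entrywise function of an invariant matrix is studied in [27]. The gap between approximate and exact feasibility is a known difficulty in universality arguments [4]. We close it here with variants of iterated truncation [22] and the golfing scheme [19].

## 3 Problem Setting and Main Idea

Let $L^*=U\Sigma V^T\in\mathbb R^{n\times n}$ have rank $r$, and let $M=L^*+S^*$. Each entry is *clean* (observed, with $S^*_{ij}=0$), *corrupted* (observed, with $S^*_{ij}\ne0$), or *erased*.

**Task:** Recover $L^*$ exactly from the observed entries of $M$, without being told which ones are corrupted.

**(A1) Random Singular Vectors:** $U,V\in\mathbb R^{n\times r}$ are independent and uniformly distributed among matrices with orthonormal columns. The positive singular values are arbitrary. ∎

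This includes a product of two independent Gaussian factors.

**(A2) Random Errors and Erasures:** Independently of each other and of $U,V$, entries are clean with probability $q>0$, corrupted with probability $\rho\ge0$, and erased otherwise. The errors have independent uniform signs. Their magnitudes are arbitrary. ∎

### 3.1 Algorithm

For a weight $\lambda>0$, we study the program

$$\min_L\ \|L\|_*+\frac{\lambda}{\sqrt n}\sum_{(i,j)\text{ observed}}|M_{ij}-L_{ij}|.\tag{1}$$

The choice in [8] is $\lambda=1$. When $\rho=0$ we also allow $\lambda=\infty$, meaning that $L$ must agree with $M$ on the observed entries.

### 3.2 Main Idea

Recovery depends on whether two convex sets of dual matrices meet. One set is described by singular values and the other by entries.

We show that a Lipschitz function of the underlying randomness, if it respects the symmetries of the problem, is asymptotically an orthogonal sum $aw+bz$. Here $w$ has the *singular values* of a Gaussian matrix and $z$ has the *entries* of a Gaussian matrix. Neither is Gaussian in general, but each looks Gaussian to one of the two sets. Applying this to a separating direction gives one side of the threshold. Applying it to a nearly common point gives the other.

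### 3.3 High-Dimensional Setting

**(A3) Proportional Growth:** $r/n\to\beta\in(0,1)$, while $q,\rho,\lambda$ stay fixed. ∎

## 4 Main Results

Let $\xi$ be standard normal, and let $x$ have the quarter-circle density $\frac1\pi\sqrt{4-x^2}$ on $[0,2]$. For $\tau\ge0$ define $d_L,d_S\ge0$ by

$$d_L(\tau)^2=\beta+(2\beta-\beta^2)\tau^2+(1-\beta)\,\mathbb E\big(\tau\sqrt{1-\beta}\,x-1\big)_+^2,\tag{2}$$

$$d_S(\tau)^2=\rho\lambda^2+(1-q)\tau^2+q\,\mathbb E\big(\tau|\xi|-\lambda\big)_+^2.\tag{3}$$

For $\lambda=\infty$, set $d_S(\tau)^2=(1-q)\tau^2$. Let $\psi_L(a)=\sup_{\tau\ge0}\{a\tau-d_L(\tau)\}$, define $\psi_S$ likewise, and put

$$\Delta=\inf_{a,b\ge0,\ a^2+b^2=1}\ \{\psi_L(a)+\psi_S(b)\}.$$

**Theorem 1.** Assume (A1)–(A3). With probability tending to one, the following hold simultaneously for all singular values and error magnitudes.

**(a) Exact Recovery:** If $\Delta>0$, then $L^*$ is the unique minimizer of (1).

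**(b) Failure:** If $\Delta<0$, then $L^*$ is not a minimizer of (1).

The condition simplifies for the best weight. Define

$$\delta_L=\inf_{\tau>0}\frac{d_L(\tau)^2}{\tau^2},\qquad \delta_S=\inf_{\tau>0}\frac{d_S(\tau)^2}{\tau^2}\quad(\text{computed with }\lambda=1).$$

For $\rho>0$ both infima are attained, at points that we denote by $\tau_L$ and $\tau_S$.

**Corollary 1.** Let $\rho>0$. If $\delta_L+\delta_S<1$, then (a) applies with

$$\lambda=\frac{\tau_L\sqrt{1-\delta_L}}{\tau_S\sqrt{1-\delta_S}}.$$

If $\delta_L+\delta_S>1$, then (b) applies for every fixed $\lambda$.

**Remark 1:** Without erasures, $\delta_L$ and $\delta_S$ are the limiting normalized statistical dimensions of the two descent cones. The curve $\delta_L+\delta_S=1$ is the one proved in [3] for randomly rotated errors. Corollary 1 removes the rotation.

**Remark 2:** Taking $\tau=1/2$ gives $\delta_L\le6\beta$, and $\delta_S<1$ whenever $q>0$. Thus every corruption rate below one permits a linear rank.

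**Remark 3:** The theorem is asymptotic. It does not treat $\Delta=0$ or bound the width of the transition.

**Illustrative Example:** Take $\rho=0$ and $\lambda=\infty$, which is matrix completion at sampling rate $q$.

**Corollary 2.** With probability tending to one, nuclear norm minimization completes $L^*$ exactly if $q>\delta_L$, and fails if $q<\delta_L$.

Hence randomly chosen entries are worth exactly as much as the same number of Gaussian measurements. Both corollaries are proved in Appendix G.

## 5 Proof of the Theorem

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $\langle\cdot,\cdot\rangle$ for the trace inner product. The matrix $G$ is standard Gaussian and independent of everything else. Constants $c,C$ do not depend on $n$. Facts (F1)–(F5) are listed in Appendix H.

Fix a nonprincipal ultrafilter on the integers and take all limits in $n$ along it. Since the ultrafilter is arbitrary, it suffices to prove the theorem in this sense.

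**STEP 1: Optimality conditions.** Let $T^\perp=\{W:U^TW=0,\ WV=0\}$ and

$$K_L=\{\sqrt n\,(UV^T+W):W\in T^\perp,\ \|W\|\le1\}.$$

Let $K_S$ consist of the matrices that vanish on erased entries, equal $\lambda\,\mathrm{sign}(S^*_{ij})$ on corrupted entries, and lie in $[-\lambda,\lambda]$ on clean entries. Put $K=K_L-K_S$.

**Lemma 1.** $L^*$ minimizes (1) if and only if $0\in K$. It is the unique minimizer if $0\in\operatorname{int}K$.

This holds because $K$ is the subdifferential at $L^*$ of $\sqrt n$ times the objective.

**STEP 2: Decomposing Lipschitz matrices.** We need a slightly more general pair of sets. Let $m/n\to\bar\beta\in(0,1)$. Let $g=(G_0,G_1,G_2)$ be independent standard Gaussian matrices of sizes $n\times n$, $n\times m$ and $n\times m$. Let $\bar U,\bar V$ be the polar factors of $G_1,G_2$. Define $\bar T^\perp$ from them as above, and let $\bar T$ be its orthogonal complement.

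Fix $\nu\in(0,1]$ and nonempty closed intervals $I(t)$ with $I(-t)=-I(t)$. We assume that $I$ either has bounded Lipschitz endpoints or is piecewise constant with finitely many pieces. Set

$$\bar K_L=\{\sqrt n(\bar U\bar V^T+W):W\in\bar T^\perp,\ \|W\|\le\nu\},\qquad \bar K_S=\{Y:Y_{ij}\in I((G_0)_{ij})\}.$$

Let $P_L,P_S$ be the Frobenius projections onto these sets. Define $\bar d_L$ by (2), with $\bar\beta$ in place of $\beta$ and $\nu$ in place of the threshold $1$. Define $\bar d_S(\tau)^2=\mathbb E\operatorname{dist}^2(\tau\xi,I(\xi'))$ for independent standard normals $\xi,\xi'$. These give $\bar\psi_L,\bar\psi_S,\bar\Delta$ as before.

Let $\mathcal U$ be the space of sequences $X=(X_n(g))$ of $n\times n$ matrices with $\mathbb E\|X_n\|_F^2=O(n^2)$. Equip it with

$$(X,X')=\lim n^{-2}\,\mathbb E\langle X_n,X'_n\rangle,\qquad |X|^2=(X,X),$$

and identify sequences at distance zero. As an ultraproduct of Hilbert spaces, $\mathcal U$ is a Hilbert space. Call a sequence *regular* if it has two properties:

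- $X_n$ is $\Lambda$-Lipschitz in Frobenius norm, with $\Lambda$ independent of $n$.
- $X_n(AG_0B^T,AG_1D^T,BG_2D^T)=AX_n(g)B^T$ for all signed permutation matrices $A,B,D$.

The entries of a regular matrix are symmetric and identically distributed. Let $\mathcal H$ be the closure of the regular sequences in $\mathcal U$. By (F1) and approximation,

$$\|X_n\|_F/n\to|X|\quad\text{in probability, for every }X\in\mathcal H.\tag{4}$$

**Lemma 2.** There are nonzero orthogonal closed subspaces $\mathcal W,\mathcal Z\subset\mathcal U$ with $\mathcal H\subset\mathcal W\oplus\mathcal Z$. For all unit vectors $w\in\mathcal W$, $z\in\mathcal Z$ and all $\tau\ge0$:

(a) $|\tau w-P_L(\tau w)|=\bar d_L(\tau)$, and $w$ has a representative with $\|w_n\|\le2\sqrt n$;

(b) $|\tau z-P_S(\tau z)|=\bar d_S(\tau)$.

**Lemma 3.** $P_L$ and $P_S$ map $\mathcal H$ into itself. If $X$ is regular, then $P_LX$ has a regular representative that equals it with probability tending to one. If $I$ is also Lipschitz, then $P_SX$ is regular.

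**STEP 3: The threshold for approximate certificates.** Let $v_n$ be the element of $\bar K_L-\bar K_S$ with the smallest Frobenius norm.

**Lemma 4.** We have $v\in\mathcal H$, and $|v|=0$ if and only if $\bar\Delta\ge0$.

To prove part (b) of the theorem, take $m=r$ and $\nu=1$. Declare an entry erased when $|(G_0)_{ij}|$ is small, and corrupted with the sign of $(G_0)_{ij}$ when it is large, with cutoffs chosen to match (A2). For the corresponding $I$, the barred sets are $K_L,K_S$ and $\bar\Delta=\Delta$. If $\Delta<0$, then Lemma 4 and (4) give $v_n\neq0$ with probability tending to one. Lemma 1 now gives (b).

**STEP 4: Setting aside fresh randomness.** From now on $\Delta>0$. By compactness, finitely many pairs $(\tau,\tau')$ witness

$$a\tau-d_L(\tau)+b\tau'-d_S(\tau')>0$$

over the whole arc, with a common margin. Positivity therefore persists under small pointwise changes of $d_L,d_S$. In particular we may replace $\lambda=\infty$ by a large finite value, which only shrinks $K$. We also have $q>2\beta-\beta^2$, since otherwise $(a,b)=(\sqrt q,\sqrt{1-q})$ gives $\Delta\le0$.

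For a small $\gamma>0$, take $m=\lfloor(\beta+\gamma)n\rfloor$ and $\nu=1-\gamma$. Choose $0\le t_1<t_2\le\infty$ with

$$\mathbb P(|\xi|\le t_1)=\frac{1-q-\rho}{1-\gamma},\qquad \mathbb P(|\xi|\ge t_2)=\frac{\rho}{1-\gamma}.$$

Let $I(t)$ equal $\{0\}$ on $[0,t_1]$, $[-\nu\lambda,\nu\lambda]$ on $[t_1+\gamma,t_2-\gamma]$, and $\{\lambda\}$ on $[t_2,\infty)$. Interpolate the endpoints linearly in between, and extend by symmetry. Let $\Phi$ be the set of entries with $t_1+\gamma\le|(G_0)_{ij}|\le t_2-\gamma$, and let $\bar q$ be the probability of this event. We fix $\gamma$ so small that

$$\bar\Delta>0\qquad\text{and}\qquad\bar q>2\bar\beta-\bar\beta^2.\tag{5}$$

Let $J=\lceil2\log_2n\rceil$ and $p_j=\lfloor\gamma m/(4j^2)\rfloor/m$ for $j\le J$. *Batch $j$* consists of a uniformly random orthogonal projection $\Pi_j$ of rank $p_jm$ on $\mathbb R^m$, and a set $\Omega_j$ containing each entry independently with probability $p_j$. All these objects are independent of each other and of $g$.

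We now build the true instance. For large $n$ the ranks of the $\Pi_j$ sum to at most $m-r$. Choose $O\in\mathbb R^{m\times r}$, as a function of the projections, with orthonormal columns and $\Pi_jO=0$ for all $j$. Set $U=\bar UO$ and $V=\bar VO$.

Add one more independent Bernoulli set $\Omega_0$, so that each entry lies in $\bigcup_{j\ge0}\Omega_j$ with probability exactly $\gamma$. Entries in this union are clean. Any other entry is erased if $|(G_0)_{ij}|\le t_1$, corrupted with the sign of $(G_0)_{ij}$ if $|(G_0)_{ij}|\ge t_2$, and clean otherwise. This instance satisfies (A1) and (A2).

Define two symmetric convex sets:

$$\mathcal A=\{A+B:A\in\bar T^\perp,\ \|A\|\le\sqrt n,\ \operatorname{supp}B\subset\Phi,\ \|B\|_\infty\le\lambda\},$$

$$\mathcal B=\{A+B:\|A\|\le\sqrt n,\ \|B\|_\infty\le1\}.$$

The first describes the available slack, since by construction

$$\bar K_L-\bar K_S+\gamma\mathcal A\subset K.\tag{6}$$

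The second measures residuals. Let $\|\cdot\|_\diamond$ be the norm with unit ball $\mathcal B$. Let $\|\cdot\|_{(\theta)}$ be the norm with unit ball $\theta^{-12}\mathcal A+\theta\mathcal B$.

**Lemma 5.** For all $\varepsilon,\zeta>0$ there are functions $Y_L,Y_S$ of $g$ such that, with limiting probability at least $1-\zeta$,

$$Y_L\in\bar K_L,\qquad Y_S\in\bar K_S,\qquad\|Y_L-Y_S\|_\diamond\le\varepsilon.$$

**Lemma 6.** With probability tending to one over $g$, we have $\mathbb E_G\|G\|_{(\theta)}\le C$ for all $\theta\in[n^{-1/400},1]$.

**Lemma 7.** There are constants $c\in(0,1)$ and $C$ such that the following holds for large $n$ and all $j\le J$. Fix $g$, $Y_L\in\bar K_L$, $Y_S\in\bar K_S$, and a matrix $X$ with $\|X\|_\diamond\le\kappa_j:=cj^{-4}$. Then there is a function $Z$ of batch $j$ that always lies in $K$ and satisfies

$$\mathbb EZ=(1-p_j)(Y_L-Y_S)+X.$$

Moreover, $Z-\mathbb EZ$ is $C$-subgaussian.

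Lemma 7 trades a given residual for fresh noise, and Lemma 6 absorbs most of that noise into the slack.

**STEP 5: Constructing an exact certificate.** Fix $\zeta\in(0,1)$. Condition on a value of $g$ for which the conclusions of Lemmas 5 and 6 hold, with $\varepsilon$ to be chosen below. Put $R=Y_L-Y_S$.

Start from any $X_1$ with $\|X_1\|_\diamond\le\kappa_1$. Given $X_j$, Lemma 7 provides

$$Z_j=(1-p_j)R+X_j+N_j\in K,$$

where $N_j$ is centered and $C$-subgaussian given the earlier batches. Lemma 6 and (F4) give $\mathbb E\|N_j\|_{(\theta)}\le C_1$ for a constant $C_1\ge1$. Take $\theta_j=\zeta\kappa_{j+1}/(2C_1j^2)$, which lies in the range of Lemma 6 for large $n$. By Markov's inequality, with conditional probability at least $1-\zeta/j^2$ we can write

$$N_j=A_j+F_j,\qquad A_j\in C_2j^{74}\mathcal A,\qquad\|F_j\|_\diamond\le\kappa_{j+1}/2.$$

Here $C_2$ depends on $\zeta$ but not on $\varepsilon$. We continue with $X_{j+1}=-2F_j$.

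All $J$ rounds succeed with probability at least $1-2\zeta$. The weighted sum then telescopes:

$$\sum_{j=1}^J2^{-j}Z_j=sR+\tfrac12X_1+A+2^{-J}F_J,$$

where $s=\sum_j2^{-j}(1-p_j)$ and $A=\sum_j2^{-j}A_j\in C_3\mathcal A$.

Let $\omega=\min\{1/2,\gamma/(2C_3)\}$ and $\mu=1-\omega(1-2^{-J})\ge1/2$. By (6), $R-(\omega/\mu)A\in K$. Combine this point, with weight $\mu$, and the points $Z_j$, with weights $\omega2^{-j}$. Convexity gives

$$s'R+\tfrac\omega2X_1+\omega2^{-J}F_J\in K,\qquad s'=\mu+\omega s\in(0,1].$$

Now choose $\varepsilon=\omega\kappa_1/4$. For any fixed target $X$ with $\|X\|_\diamond\le\varepsilon$, we may start from $X_1=\frac2\omega(X-s'R)$. Since $\|F_J\|_F\le n$, we obtain

$$\mathbb P\big(\operatorname{dist}_F(X,K)>1/n\ \big|\ g\big)\le2\zeta.\tag{7}$$

Finally, let $X$ have independent uniform $\pm\varepsilon$ entries, independent of the instance. If $0\notin\operatorname{int}K$, then some $H$ with $\|H\|_F=1$ satisfies $\langle H,Z\rangle\le0$ on $K$. This $H$ does not depend on $X$. By the Paley–Zygmund inequality, $\langle H,X\rangle\ge\varepsilon/2$ with probability at least $3/32$, and in that case $\operatorname{dist}_F(X,K)\ge\varepsilon/2$.

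Averaging (7) over $X$ therefore gives $\mathbb P(0\notin\operatorname{int}K\mid g)\le22\zeta$ for large $n$. Hence $\lim\mathbb P(0\notin\operatorname{int}K)\le23\zeta$. Since $\zeta$ is arbitrary, Lemma 1 gives part (a). ∎

## Appendix A. Proof of Lemma 2

**Shapes.** View the coordinates of $g$ as the edges of a complete tripartite graph on $n$ row indices, $n$ column indices and $m$ latent indices. A *shape* $\alpha$ is a finite multigraph whose vertices have these three types and whose edges join different types. It has a row root and a column root, both of odd degree. Its other $k$ vertices are called *inner* and have positive even degree. Define

$$M_\alpha(i,j)=n^{-k/2}\sum_\phi\prod_e\mathrm{He}_{\operatorname{mult}(e)}(g_{\phi(e)}).$$

The sum is over type-preserving injections that send the roots to $i,j$. The product is over distinct edges, and $\mathrm{He}_d$ is the monic Hermite polynomial. Nonisomorphic shapes are orthogonal, and $\sigma_\alpha:=|M_\alpha|\in(0,\infty)$.

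Let $X$ be regular, and expand its entries in Hermite polynomials. Sign equivariance forces the degree parities above. Permutation equivariance then gives $X_n=\sum_\alpha c_\alpha(n)M_\alpha$. Since $\mathbb E\|\nabla X_n(1,1)\|^2\le\Lambda^2$, the terms of degree above $d$ have total squared norm at most $\Lambda^2/d$. There are finitely many other shapes, and their coefficients are bounded. So $X$ lies in the closed span of the $M_\alpha$.

**Eliminating shapes.** Call $\alpha$ *admissible* if every nonempty set of inner vertices has at least two neighbors outside itself. We claim that $(X,M_\alpha)=0$ for every other shape.

Suppose a set $Q$ of inner vertices has at most one outside neighbor. Color each index red or blue uniformly at random. Let $M'$ be the part of $M_\alpha$ in which $Q$ is sent to red indices and all other vertices to blue indices. Then $M_\alpha$ is $2^{k+2}$ times the average of $M'$ over colorings.

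Fix a coloring and an edge $f$ touching $Q$. Gaussian integration by parts in $g_{\phi(f)}$ gives

$$\mathbb E\langle X_n,M'\rangle=\mathbb E\langle DX_n,N\rangle.$$

Here $DX_n$ is the Jacobian. The entry $N_{(i,j),u}$ is the sum defining $M'(i,j)$, restricted to $\phi(f)=u$ and with the multiplicity of $f$ lowered by one.

Once the image of the outside neighbor, if any, is fixed, this sum factors into a function of $(i,j)$ and a function of $u$. Hence $\operatorname{rank}N\le n$. Two injections contributing to the same entry of $N$ give orthogonal terms unless they have the same set of images. Hence $\mathbb E\|N\|_F^2=O(n^2)$. It follows that

$$|\mathbb E\langle X_n,M'\rangle|\le\Lambda\,\mathbb E\|N\|_*=O(n^{3/2}),$$

which proves the claim.

An admissible shape is connected, since parity puts its roots in one component. Let $\mathcal W$ be the closed span of the admissible shapes with no cut vertex. Let $\mathcal Z$ be the closed span of the other admissible shapes. These spaces contain $G_0$ and $G_1G_2^T/\sqrt n$ respectively, and $\mathcal H\subset\mathcal W\oplus\mathcal Z$.

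By continuity it suffices to prove (a) and (b) for finite combinations of shapes. When a moment is expanded, we call the image of each injection a *block*. A term vanishes unless every edge of every block also occurs in another block. An edge occurring in exactly two blocks must have the same multiplicity in both.

**Part (b).** In an admissible shape, a cut vertex must be inner and must separate the roots. Every component of the inner vertices is adjacent to both roots. So a shape that spans $\mathcal Z$ has a connected inner part and no edge between its roots. In particular $z_n(1,1)$ is independent of $(G_0)_{11}$.

Expand a product of variables $M_\alpha(1,1)$ for such shapes. Each inner index must occur in at least two blocks. By the normalization, only terms in which each occurs in exactly two survive in the limit. If two blocks share an inner index, they share all edges at that index. By connectivity they then coincide.

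The limit is therefore Wick's formula, and $z_n(1,1)$ tends to a standard normal with all its moments. Since all entries have the same law, this gives (b).

**Trace moments.** Consider $n^{-1-\ell/2}\,\mathbb E\operatorname{tr}$ of a product of $\ell$ factors. Each factor is $G_1$, $G_2$, one of the $M_\alpha$ spanning $\mathcal W$, or a transpose of these. We claim that the limit is unchanged if the $M_\alpha$ are replaced by independent Gaussian matrices with entry variances $\sigma_\alpha^2$.

Treat $G_1,G_2$ as single edges with two roots. A term consists of blocks $B_1,\dots,B_\ell$, each with an entry root and an exit root. The exit of each block is the entry of the next, cyclically. Every block stays connected when one vertex is removed.

Consider a nonzero term with $k$ inner vertices in total and $u$ distinct indices. Call a vertex of $B_t$ *passing* if it occurs in both an earlier and a later block. Every index occurs in at least two blocks, so

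$$2u=2\ell+k-\sum_t\#\{\text{passing vertices of }B_t\}.$$

For $1<t<\ell$, every path from entry to exit in $B_t$ contains a passing vertex. Indeed, take the last vertex on the path that occurs earlier. Either it is the exit, or the next edge of the path must occur later. Thus $u\le1+(\ell+k)/2$, and only terms with equality contribute to the limit.

In such a term, each $B_t$ with $1<t<\ell$ has exactly one passing vertex. This vertex is a root, because there is no cut vertex.

Suppose it is the entry. Then the exit does not occur earlier. If a vertex does not occur earlier, its neighbors occur later, so those other than the entry do not occur earlier either. By connectivity, no vertex except the entry occurs earlier. Call such a block *opening*. Symmetrically, if the passing vertex is the exit, no other vertex occurs later, and we call the block *closing*.

The first block is opening and the last is closing. So some opening block $B$ is followed by a closing block $B'$. Let $a$ be the entry of $B$, let $b$ be the exit of $B'$, and let $y$ be the root that joins them. The vertices of $Q=(B\cap B')\setminus\{a,b\}$ occur in no other block, so all edges at them are common to $B$ and $B'$. Note that $y\in Q$.

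- If $a=b$, then connectivity of $B-a$ and $B'-a$ gives $B=B'$, including multiplicities.
- Suppose $a\ne b$. Following a path from $y$ to $a$ in $B-b$ shows that $a\in B'$. Hence $a$ does not occur after $B'$. No edge of $B$ occurs earlier, so the edges of $B$ at $a$ lie in $B'$. Connectivity of $B-b$ now shows that all edges of $B$ lie in $B'$, and the converse holds by symmetry. These edges occur in no other block, so their multiplicities agree. But $a$ has odd degree in $B$ and even degree in $B'$, a contradiction.

Delete $B,B'$ and repeat. The contributing terms are exactly the noncrossing pairings of equal shapes in which the roots trace out a tree and each pair has its own inner indices. Summing over the inner indices of a pair gives $\sigma_\alpha^2$ in the limit. What remains is the usual moment formula for independent Gaussian matrices, which proves the claim.

**Part (a).** For a matrix $X$, put $X^\circ=(I-\bar U\bar U^T)X(I-\bar V\bar V^T)$. Then

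$$\|X-P_LX\|_F^2=\|X\|_F^2-\|X^\circ\|_F^2-2\sqrt n\langle X,\bar U\bar V^T\rangle+nm+\sum_i\big(\sigma_i(X^\circ)-\nu\sqrt n\big)_+^2.$$

Outside an event of exponentially small probability, the spectra of $G_1^TG_1/n$ and $G_2^TG_2/n$ lie in a fixed compact subset of $(0,\infty)$. There, $\bar U$ is within $\epsilon$ in spectral norm of $n^{-1/2}G_1h(G_1^TG_1/n)$ for a fixed polynomial $h$, and similarly for $\bar V$. For $X=\tau w$ or $X=\tau G$, this substitution changes the expectation of the right side by $O(\epsilon n^2)+o(n^2)$.

After the substitution, the inner product term and the singular value moments are combinations of the traces above. They therefore have the same limits for $\tau w$ as for $\tau G$. The limiting singular value law has compact support, so convergence of moments also gives convergence of the last sum.

Letting $\epsilon\to0$, we may evaluate the formula at $\tau G$. The quarter-circle law for a Gaussian matrix of order $n-m$ then gives $\bar d_L(\tau)^2$. In the same way, $w_n/\sqrt n$ has the quarter-circle law on $[0,2]$, with convergence of moments. Truncating its singular values at $2$ therefore does not change $w$ in $\mathcal U$. ∎

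## Appendix B. Proof of Lemma 3

Both projections are nonexpansive, so it suffices to treat a regular $X$. Let $\mathrm{cl}_t$ be the Frobenius projection onto $\{\|\cdot\|\le t\}$. With $X^\circ$ as above,

$$P_LX=\sqrt n\,\bar U\bar V^T+\mathrm{cl}_{\nu\sqrt n}(X^\circ).$$

In this formula replace $\bar U$ by $\mathrm{cl}_1(CG_1/\sqrt n)$, $\bar V$ by $\mathrm{cl}_1(CG_2/\sqrt n)$, and $X$ by $\mathrm{cl}_{C\sqrt n}X$. For large $C$, these replacements change nothing with probability tending to one. This follows from the least singular value bound for $G_1,G_2$ and from (F1).

The first two replacements are $O(n^{-1/2})$-Lipschitz with spectral norm at most one. The third is $\Lambda$-Lipschitz with spectral norm $O(\sqrt n)$. Hence the new expression is regular. Both expressions have Frobenius norm at most $2n$, so they agree in $\mathcal U$.

The map $P_S$ applies a scalar function $f(X_{ij},(G_0)_{ij})$ with $f(-x,-t)=-f(x,t)$. If $I$ has Lipschitz endpoints, then $f$ is Lipschitz and $P_SX$ is regular. If $I$ is piecewise constant, truncate $x$ at a high level and interpolate symmetrically across the finitely many jumps in $t$. This gives regular sequences. They approximate $P_SX$ because the entries of $X$ are uniformly subgaussian. ∎

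## Appendix C. Proof of Lemma 4

Set $Y^0=0$ and $Y^{t+1}=P_LP_SY^t$, and put $v^t=Y^t-P_SY^t$. By Lemma 3 these lie in $\mathcal H$. The iteration is projected gradient descent for $\frac12\operatorname{dist}_F^2(\cdot,\bar K_S)$ over $\bar K_L$, a set whose elements have Frobenius norm at most $n$. Its standard rate [6, Theorem 3.1] and the minimality of $v_n$ give

$$\|v^t_n-v_n\|_F^2\le\|v_n^t\|_F^2-\|v_n\|_F^2\le n^2/t.$$

Hence $v\in\mathcal H$.

Suppose $|v|>0$. By Lemma 2, $H=-v/|v|$ equals $aw+bz$, with unit vectors $w\in\mathcal W$, $z\in\mathcal Z$ and $(a,b)$ on the arc. Take $Y=P_L(\tau w)$ and $Y'=P_S(-\tau'z)$. Minimality gives $\langle v_n,Y_n-Y'_n\rangle\ge\|v_n\|_F^2$. By Cauchy–Schwarz and Lemma 2,

$$-|v|\ge(H,Y-Y')\ge a\tau-\bar d_L(\tau)+b\tau'-\bar d_S(\tau').$$

Taking suprema over $\tau,\tau'$ gives $\bar\Delta\le-|v|<0$.

Suppose instead that $|v|=0$. For $A,B\ge0$ and $(a,b)$ on the arc,

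$$\sup_{\tau\ge0}\Big\{a\tau-\sqrt{(\tau-A)^2+B^2}\Big\}\ge aA-bB.\tag{8}$$

To see this, take $\tau=A+aB/b$, or let $\tau\to\infty$ if $b=0$.

Write $Y^t=Aw+Bz$ with $A,B\ge0$ and unit $w,z$. This matrix lies in $\bar K_L$, and $|Y^t-P_SY^t|\le t^{-1/2}$. Lemma 2 gives

$$\bar d_L(\tau)\le\sqrt{(\tau-A)^2+B^2},\qquad\bar d_S(\tau)\le\sqrt{(\tau-B)^2+A^2}+t^{-1/2}.$$

By (8), $\bar\psi_L(a)+\bar\psi_S(b)\ge(aA-bB)+(bB-aA)-t^{-1/2}$. Letting $t\to\infty$ gives $\bar\Delta\ge0$. ∎

## Appendix D. Proof of Lemma 5

Put $\epsilon=\varepsilon/13$. By (5) and Lemma 4, $|v|=0$. Take $t$ large and approximate $Y^t$ by a regular $X$. Let $Y_L$ be the regular representative of $P_LX$, and let $Y_S=P_SX$. Then $R=Y_L-Y_S$ is regular, and we can ensure $|R|\le\epsilon$.

The Lipschitz constant $\Lambda$ of $R$ may be large. We therefore first reduce the norm of $R$ without increasing $\Lambda$.

Let $R'$ be obtained by soft-thresholding the singular values of $R$ at $6\epsilon\sqrt n$. Let $R''$ be obtained by soft-thresholding the entries of $R'$ at $6\epsilon$. Both maps are nonexpansive and equivariant, so $R'$ and $R''$ are regular with constant $\Lambda$. Write $R'=w+z$ with $w\in\mathcal W$ and $z\in\mathcal Z$.

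We use $(|x|-s)_+\le x^2/(4s)$ twice. First, it gives $\|R'_n\|_*\le\|R_n\|_F^2/(24\epsilon\sqrt n)$. Together with Lemma 2(a), this yields $|w|^2=(R',w)\le|w|\epsilon/12$. Second, $|z|\le\epsilon$ and the entries of $z$ are asymptotically Gaussian, by Appendix A. So soft-thresholding the entries of $z$ leaves norm at most $\sqrt3\,\epsilon/24$. Therefore

$$|R''|\le\frac{\epsilon}{12}+\frac{\sqrt3\,\epsilon}{24}\le\frac\epsilon2,\qquad\|R-R''\|_\diamond\le6\epsilon.$$

Repeat this $k$ times, halving the thresholds each time. We obtain a regular $R^{(k)}$, still with constant $\Lambda$, such that $|R^{(k)}|\le2^{-k}\epsilon$ and $\|R-R^{(k)}\|_\diamond\le12\epsilon$.

By Lemma 8 in Appendix H, soft-thresholding the entries of $R^{(k)}$ at $\epsilon$ leaves expected spectral norm at most $(C\Lambda2^{-k}+o(1))\sqrt n$. For large fixed $k$, this norm is at most $\epsilon\sqrt n$ with limiting probability at least $1-\zeta$. In that case $\|R^{(k)}\|_\diamond\le\epsilon$, and so $\|R\|_\diamond\le\varepsilon$. ∎

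## Appendix E. Proof of Lemma 6

Identify matrices with vectors indexed by entries $a$. Let $\mathcal P$ be the orthogonal projection onto $\bar T$. Let $b_a$ be the indicator of $a\in\Phi$, and let $\mathcal D=\operatorname{diag}(b)$. The $b_a$ are independent Bernoulli variables with mean $\bar q$, and are independent of $\mathcal P$. For $0<\eta\le1$ put

$$\mathcal R=\mathcal P(\mathcal P\mathcal D\mathcal P+\eta I)^{-1}\mathcal P.$$

**The diagonal is bounded.** We claim that, with probability tending to one, $\max_a\mathcal R_{aa}\le C$ for all $\eta\ge n^{-1/100}$. By monotonicity it suffices to take $\eta=n^{-1/100}$.

For fixed $b$, each $\mathcal R_{ac}$ is a $C\eta^{-2}$-Lipschitz function of $(\bar U,\bar V)$. By (F1) it is $C\eta^{-2}n^{-1/2}$-subgaussian about its mean. If $a\neq c$, some row or column contains $a$ but not $c$. Flipping its sign preserves the law of $\mathcal P$, commutes with $\mathcal D$, and negates $\mathcal R_{ac}$. So the mean is zero. Writing $\mathbb E'$ for expectation over $(\bar U,\bar V)$, we get

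$$\mathbb E'\mathcal R_{ac}^2\le C\eta^{-4}/n\quad(a\ne c),\qquad\sum_c\mathbb E'\mathcal R_{ac}^2\le\eta^{-2}.$$

Let $h_a$ be $\mathcal R_{aa}$ computed with $b_a$ set to zero. By the Sherman–Morrison formula, flipping $b_c$ changes $\mathcal R_{aa}$ by at most $2\eta^{-1}\mathcal R_{ac}^2$. So, for every $b$, the squared changes of $\mathbb E'h_a$ under single flips sum to at most $C\eta^{-8}/n$.

By permutation symmetry, $h=\mathbb Eh_a$ does not depend on $a$. Now (F1), (F5) and a union bound give $\max_a|h_a-h|\le n^{-1/4}$ with probability tending to one.

Sherman–Morrison also gives $\mathcal R_{aa}=h_a/(1+b_ah_a)$. Hence

$$\sum_a\frac{b_ah_a}{1+h_a}=\operatorname{tr}(\mathcal D\mathcal R)\le\dim\bar T.$$

Since $b_a$ and $h_a$ are independent, taking expectations gives $\bar q\,h/(1+h)\le2\bar\beta-\bar\beta^2+o(1)$. By (5), $h$ is bounded. As $\mathcal R_{aa}\le h_a$, the claim follows.

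**Splitting a Gaussian matrix.** Take $\eta=\theta^4$, and write $G=A+B+F$, where

$$B=\mathcal D\mathcal RG,\qquad F=\eta\mathcal RG,\qquad A=(I-\mathcal P)(G-B).$$

We bound the three terms separately.

- The matrix $A$ lies in $\bar T^\perp$, and $\mathbb E\|A\|\le C\sqrt n/\eta$ by (F1).
- The matrix $B$ is supported on $\Phi$ and is $\eta^{-1}$-Lipschitz in $G$. Clipping its entries at $\eta^{-3}=\theta^{-12}$ gives an element of $\lambda^{-1}\theta^{-12}\mathcal A$. By Lemma 8, the excess has expected spectral norm at most $C\eta\sqrt n$.
- The matrix $F$ is $1$-Lipschitz in $G$. Its entries have variance $\eta^2(\mathcal R^2)_{aa}\le\eta\mathcal R_{aa}\le C\theta^4$. Clipping them at $\theta$ gives an element of $\theta\mathcal B$. By Lemma 8, the excess has expected spectral norm at most $C\theta\sqrt n$.

Each of these five pieces has bounded expected $\|\cdot\|_{(\theta)}$ norm. ∎

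## Appendix F. Proof of Lemma 7

Write $p=p_j$ and $\Pi=\Pi_j$. For large $n$ we have $p\ge\gamma/(5j^2)$ and $pm\ge6$. Split $X=X'+X''$ with $\|X'\|\le\kappa_j\sqrt n$ and $\|X''\|_\infty\le\kappa_j$.

**Entries.** Let $Z_S$ equal $-X''/p$ on $\Omega_j$ and $Y_S$ elsewhere. The entries of $\Omega_j$ are clean, so $Z_S\in K_S$ when $c$ is small. Its entries are independent and bounded by $\lambda$, and $\mathbb EZ_S=(1-p)Y_S-X''$.

**Singular values.** Define the projections

$$P=I-\bar U(I-\Pi)\bar U^T,\qquad Q=I-\bar V(I-\Pi)\bar V^T,$$

and the linear map $\mathcal M(B)=\mathbb E[PBQ]$. Use the block decomposition given by $\bar U,\bar V$ and their complements. Then $\mathcal M$ fixes the $\bar T^\perp$ block and multiplies the two off-diagonal blocks by $p$. On the remaining $m\times m$ block it acts by

$$\mathbb E[\Pi B\Pi]=\Big(p^2-\frac{2y}m\Big)B+yB^T+y\operatorname{tr}(B)I,\qquad y=\frac{p(1-p)m}{(m-1)(m+2)}\le\frac pm.$$

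This formula follows from orthogonal invariance and $\operatorname{tr}\Pi=\operatorname{tr}\Pi^2=pm$. The map sends $I$ to $pI$, and its inverse on traceless matrices has norm at most $2/p^2$. Consequently $\|\mathcal M^{-1}(X')\|\le8p^{-2}\|X'\|$, which is at most $\gamma\sqrt n$ when $c$ is small.

Write $Y_L=\sqrt n(\bar U\bar V^T+W)$, and set

$$B=(1-p)\sqrt n\,W+\mathcal M^{-1}(X'),\qquad Z_L=\sqrt n\,\bar U(I-\Pi)\bar V^T+PBQ.$$

Then $\|B\|\le\sqrt n$. Since $\Pi O=0$, the matrix $\bar U(I-\Pi)\bar V^T$ is $UV^T$ plus a partial isometry in $T^\perp$. Its column and row spaces are orthogonal to the ranges of $P$ and $Q$ respectively. Hence $Z_L\in K_L$. Also $\mathbb EZ_L=(1-p)Y_L+X'$.

Finally, $Z_L$ is a $C\sqrt n$-Lipschitz function of the rotation that defines $\Pi$. By (F1), $Z_L-\mathbb EZ_L$ is $C$-subgaussian. Take $Z=Z_L-Z_S$. ∎

## Appendix G. Proofs of the Corollaries

The function $\psi_L$ is convex and nondecreasing. It satisfies $\psi_L(0)=-\sqrt\beta$ and $\psi_L(\sqrt{\delta_L})\le0$, and it is positive beyond $\sqrt{\delta_L}$. Hence it is negative on $[0,\sqrt{\delta_L})$.

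**Corollary 2.** Here $\psi_S(b)$ equals $0$ for $b\le\sqrt{1-q}$ and $+\infty$ otherwise. So $\Delta=\psi_L(\sqrt q)$, and Theorem 1 applies.

**Corollary 1.** Replacing the weight $1$ by $\lambda$ replaces $d_S(\tau)$ by $\lambda d_S(\tau/\lambda)$. Thus $\psi_S(\sqrt{\delta_S})\le0$ for every $\lambda$. If $\delta_L+\delta_S>1$, the point $(a,b)=(\sqrt{1-\delta_S},\sqrt{\delta_S})$ gives $\Delta<0$.

For the other direction, let $d$ be either $d_L$ or $d_S$. By (2) and (3), $d(\tau)^2/\tau^2$ tends to infinity at zero and to $1$ from below at infinity. So it has a minimum $\delta<1$ at some $\tau_0>0$. The same formulas show that $d(\tau)^2-\tau^2$ is differentiable and concave. Its tangent line at $\tau_0$ gives

$$d(\tau)^2\le\big(\tau-u\sqrt{1-\delta}\big)^2+u^2\delta,\qquad u=\tau_0\sqrt{1-\delta}.$$

The stated $\lambda$ makes $u$ the same for both functions. By (8),

$$\psi_L(a)+\psi_S(b)\ge ua\big(\sqrt{1-\delta_L}-\sqrt{\delta_S}\big)+ub\big(\sqrt{1-\delta_S}-\sqrt{\delta_L}\big).$$

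When $\delta_L+\delta_S<1$, both brackets are positive. Hence $\Delta>0$. ∎

## Appendix H. Concentration Results

A centered random vector $N$ is *$\Lambda$-subgaussian* if $\mathbb Ee^{\langle N,x\rangle}\le e^{\Lambda^2\|x\|_2^2/2}$ for all $x$. We use the following published facts.

**(F1)** A $\Lambda$-Lipschitz function of a standard Gaussian vector is $C\Lambda$-subgaussian after centering. For one or two independent uniform elements of $SO(m)$, the constant is $C\Lambda/\sqrt m$. By a net argument, a $\Lambda$-subgaussian $n\times n$ matrix has spectral norm at most $C\Lambda\sqrt n$, both in expectation and with probability $1-e^{-n}$ [29, Chapters 4 and 5].

**(F2) Maurey–Pisier inequality** [26]. For a Lipschitz map $F$, any norm, and independent standard Gaussian vectors $g,g'$, we have $\mathbb E\|F(g)-\mathbb EF\|\le\frac\pi2\mathbb E\|DF(g)g'\|$.

**(F3)** Let $\Gamma\in\{0,1\}^{n\times n}$ have at most $d$ ones in each row and column. Then the entrywise product satisfies $\mathbb E\|\Gamma\circ G\|\le C(\sqrt d+\sqrt{\log n})$ [5].

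**(F4) Talagrand's comparison theorem** [29, Section 8.6]. If $N$ is $\Lambda$-subgaussian, then $\mathbb E\|N\|\le C\Lambda\,\mathbb E\|G\|$ for every norm, with $C$ universal.

**(F5)** Let $f$ be a function of independent bits. Suppose that, at every input, its squared changes under single flips sum to at most $V$. Then $\mathbb P(|f-\mathbb Ef|>t)\le2e^{-t^2/(2V)}$ [7, Theorem 6.7].

**Lemma 8.** Let $Z\in\mathbb R^{n\times n}$ be a $\Lambda$-Lipschitz function of a standard Gaussian vector. Suppose its entries are symmetric, with variance at most $\sigma^2$. Let $Z^{(t)}$ have entries $\operatorname{sign}(Z_{ij})(|Z_{ij}|-t)_+$. Then

$$\mathbb E\|Z^{(t)}\|\le C\Lambda\left(\frac{\sigma\sqrt n+\Lambda\sqrt{\log n}}t+\sqrt{\log n}\right).$$

*Proof.* By symmetry $\mathbb EZ^{(t)}=0$. Almost everywhere, $DZ^{(t)}(g)g'=\Gamma\circ(DZ(g)g')$, where $\Gamma_{ij}$ is the indicator of $|Z_{ij}|>t$. Given $g$, the matrix $DZ(g)g'$ is centered Gaussian with covariance at most $\Lambda^2I$. By (F2) and Jensen's inequality,

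$$\mathbb E\|Z^{(t)}\|\le\tfrac\pi2\Lambda\,\mathbb E\|\Gamma\circ G\|.$$

Let $\ell$ be the largest Euclidean norm of a row or column of $Z$. Then $\Gamma$ has at most $\ell^2/t^2$ ones in each row and column. By (F1), $\mathbb E\ell\le\sigma\sqrt n+C\Lambda\sqrt{\log n}$. Applying (F3) conditionally on $g$ completes the proof. ∎
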